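\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{exmpl}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\tilde{\mathbb{E}}}
\newcommand{\AIF}{\mathrm{AIF}}
\newcommand{\avg}{\operatorname{avg}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bb}{\mathbf{b}}

\begin{document}
\title{On the Tradeoff Between Adversarial Robustness and Outlier Robustness in Any Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The sample mean is the location estimator least affected by an attacker who perturbs every sample within an $\ell_2$ budget, yet one outlier destroys it. Lai and Bayraktar quantified this conflict, through their adversarial influence function (AIF), for scalar $M$-estimators and infinitesimal corruptions. We characterize it for arbitrary estimators, in every dimension, and for corruptions that do not vanish. Suppose that the AIF is at most $(1-2a)^{-1/2}$ on every dataset and that a fraction $\epsilon$ of the data are outliers. If $a<\epsilon$, the bias is infinite. If $2\epsilon\le a\le 1/4$ and the noise has Poincar\'e constant $\sigma^2$, the smallest possible bias is $\epsilon(\rho(a)\pm4\sigma)$, where $\rho(a)$ is the circumradius of the set of tail means of the noise at level $a$. For Gaussian noise it is $\epsilon(\sqrt{2\log(1/a)}+o(1))$, uniformly in the dimension. We also find the finite-sample minimax rate in the Gaussian case. We then construct a polynomial-time estimator whose AIF is arbitrarily close to the threshold $(1-2\epsilon)^{-1/2}$ and whose error has the optimal order under bounded covariance. Finally, a reduction indicates that for efficient estimators the Gaussian tradeoff is polynomial in $1/a$ rather than logarithmic.
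\end{abstract}

\section{Introduction}

Classical robust statistics protects an estimator against a small fraction of arbitrary observations~\cite{Huber,Hampel}. For the mean of a $d$-dimensional distribution, such protection is now available with a bias that does not grow with $d$, often in polynomial time~\cite{DKKLMS,LRV,LM,DK}.

Lai and Bayraktar~\cite{LB} asked what this protection costs when an attacker may move all of the observations a little. Their adversarial influence function (AIF) is the change in the estimate per unit of attack budget. The sample mean has the best possible value, $1$. Among scalar $M$-estimators, they showed that bounding the influence of outliers forces the AIF above $1$, and they computed the optimal tradeoff. They left open the effect of corruptions that do not vanish. Their sequel~\cite{BL} obtains the tradeoff for the joint location and scale of scalar data, again among $M$-estimators.

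This restriction matters in high dimension. At the Gaussian model, every regular $M$-estimator has outlier sensitivity at least $\sqrt d$. Estimators that avoid this loss search over directions or discard points, and their known guarantees do not bound the AIF. It has therefore been unclear whether the scalar tradeoff is a law of estimation or a feature of one class of estimators in one dimension. We show that it is a law. Throughout, we require the AIF to be bounded on every dataset, which controls attacks of every size.

We begin with a fixed sample. We show that any scalar location estimator can be lifted to $\R^d$ with almost the same AIF, and with an error comparable to its own error in the worst direction (Theorem~\ref{thm:lift}). The construction is a convex program, and it remains valid under relaxation. This gives a polynomial-time estimator that tolerates any fraction $\epsilon<1/2$ of outliers with dimension-free error. Its AIF is arbitrarily close to $(1-2\epsilon)^{-1/2}$, below which no estimator can tolerate that many outliers (Theorem~\ref{thm:poly}).

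Our main result concerns the population case. For every noise law with finite variance, we construct an estimator that has the AIF bound of the scalar trimmed mean, and whose bias is governed by the tail means of the noise (Theorem~\ref{thm:pop}). Under a Poincar\'e inequality, a converse for all estimators matches this bias up to an additive $O(\epsilon)$ (Corollary~\ref{cor:law}). In particular, as the AIF approaches $1$, the Gaussian curve of~\cite{LB} holds in every dimension with its leading constant unchanged. We also determine the Gaussian minimax rate at every sample size (Theorem~\ref{thm:gauss}). As an extension, we give evidence that efficient estimators face a much worse Gaussian tradeoff (Theorem~\ref{thm:hard}).

The closest earlier results concern estimation under Wasserstein perturbations, either alone~\cite{ZJS,CD} or together with outliers~\cite{NGS,PP}. In particular, Pittas and Pensia~\cite{PP} obtain in polynomial time an error of at most $C(f(\epsilon)+\eta)$. Here $\eta$ is the attack budget and $f(\epsilon)$ is the error due to outliers, and their attacker is stronger than ours. Such bounds do not control the AIF. They also cannot detect the tradeoff, which concerns how close the coefficient of $\eta$ can be to $1$. Jaffe et al.~\cite{JYGS} trade infinitesimal sensitivity against variance, and Iverson et al.~\cite{IKMS} study sensitivity to replacing samples.

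Several of our tools are borrowed. Kirszbraun's extension theorem~\cite{Kir} was used to build stable decoders in~\cite{CDPW}. Lemma~\ref{lem:ext} is an approximate form of the explicit versions of that theorem in~\cite{BW,ALM}, and we apply it to a Fitzpatrick function~\cite{Fitz}. Combining scalar estimates over all directions is the idea behind~\cite{AY,LM}. The polynomial-time estimator uses resilience~\cite{SCV} and sum-of-squares relaxations~\cite{KSS,HL}. The proof of Theorem~\ref{thm:pop} uses the duality between Lipschitz maps and weighted graphs, as in~\cite{Ball}, and the obstacle problem of the divisible sandpile~\cite{LP}. To our knowledge, both the relaxation of the extension program and this use of the sandpile are new.

Section~\ref{sec:model} formulates the problem and Section~\ref{sec:back} collects background. Sections~\ref{sec:fixed} and~\ref{sec:pop} treat the fixed sample and population cases. Section~\ref{sec:comp} turns to computation, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes.

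\section{Model}\label{sec:model}

A dataset is $\bx=(x_1,\dots,x_N)$ with $x_n\in\R^d$. Clean data have the form $x_n=\theta+z_n$. The $z_n$ are independent copies of a vector $Z\sim P$ with mean zero and finite second moment. We write $|\cdot|$ for the Euclidean norm and $\avg$ for the average over $n$, and we set
\[
\bar x=\avg x_n,\qquad \|\bx\|^2=\avg|x_n|^2 .
\]
For $v\in\R^d$, the operations $\bx+v$ and $v\cdot\bx$ act on each sample. A dataset is \emph{centered} if $\bar x=0$. An estimator is \emph{equivariant} if $T(\bx+v)=T(\bx)+v$. Unless stated otherwise, $c$ and $C$ denote positive universal constants.

The attacker sees $\bx$ and adds any $\Delta\bx$ with $\|\Delta\bx\|\le\eta$. Following~\cite{LB}, let
\[
\AIF(T,\bx)=\limsup_{\eta\downarrow0}\ \frac1\eta\sup_{\|\Delta\bx\|\le\eta}|T(\bx+\Delta\bx)-T(\bx)| .
\]
For unrestricted estimators, the value at a typical dataset says little. For instance, rounding the sample mean to a fine grid makes it zero almost everywhere. We therefore work with
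\[
\AIF^*(T)=\sup_{\bx}\AIF(T,\bx).
\]
Bounding Dini derivatives along segments shows that $\AIF^*(T)$ is the Lipschitz constant of $T$. An attack of any size $\eta$ thus adds at most $\eta\,\AIF^*(T)$ to the error, even when the data already contain outliers. The same bound holds for the $\ell_p$ budgets of~\cite{LB} with $p\ge2$. We write a bound $L$ on the AIF in two equivalent ways:
\begin{equation}\label{eq:param}
L=(1-2a)^{-1/2}=\sqrt{1+\kappa^2},\qquad \kappa^2=\frac{2a}{1-2a},\qquad 0<a<\frac12 .
\end{equation}
As $L\downarrow1$, we have $a\sim L-1$.

In the population case, an estimator is a map $T$ from $\mathcal P_2$, the laws on $\R^d$ with finite second moment, to $\R^d$. Attacks are measured in the Wasserstein distance $W_2$. Let $P_\theta$ be the law of $\theta+Z$. For $0<\epsilon<1/2$, the tradeoff of interest is
\begin{equation}\label{eq:B}
B(P,\epsilon,a)=\inf_T\ \sup_{\theta\in\R^d,\ H\in\mathcal P_2}\big|T\big((1-\epsilon)P_\theta+\epsilon H\big)-\theta\big| ,
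\end{equation}
where $T$ ranges over all maps that are $(1-2a)^{-1/2}$-Lipschitz in $W_2$. Applied to the empirical distribution, such a map has $\AIF^*\le(1-2a)^{-1/2}$ for every $N$.

\section{Background}\label{sec:back}

\subsection{$M$-Estimators and the Trimmed Mean}

For scalar data, let $S_j$ be the mean of the sample after its $j$ smallest and $j$ largest values are removed. Its AIF at a sample without ties is $(1-2j/N)^{-1/2}$~\cite{LB}. Sorting is nonexpansive, so this is also $\AIF^*(S_j)$. This explains the parameter $a$ in~\eqref{eq:param}.

At the standard Gaussian model in $\R^d$, the influence function of a regular Fisher consistent $M$-estimator satisfies $\E[\mathrm{IF}(Z)\cdot Z]=d$~\cite{Hampel}. Hence $\sup|\mathrm{IF}|\ge d/\E|Z|\ge\sqrt d$. A dimension-free answer to~\eqref{eq:B} must come from outside this class.

\subsection{Extension and Transport}

Kirszbraun's theorem~\cite{Kir} states that an $L$-Lipschitz map from a subset of a Hilbert space to $\R^d$ extends to an $L$-Lipschitz map on the whole space.

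We say that $P$ has Poincar\'e constant $\sigma^2$ if it has a density and $\mathrm{Var}_P f\le\sigma^2\E_P|\nabla f|^2$ for all Lipschitz $f$. Peyre~\cite{Peyre} proved that $W_2(P,Q)\le2\|Q-P\|_{\dot H^{-1}(P)}$. Consequently, if $Q$ has density $g$ with respect to such a $P$, then
\begin{equation}\label{eq:peyre}
W_2(P,Q)\le2\sigma\sqrt{\mathrm{Var}_P\,g}.
\end{equation}

\section{The Fixed Sample Case}\label{sec:fixed}

The results in this section hold for every dataset and use no distributional assumption.

\subsection{General Construction}

Every equivariant estimator has the form $T(\bx)=\bar x-\phi(\bx-\bar x)$, where the correction $\phi$ is defined on centered datasets.

\begin{lem}\label{lem:pyth}
$\AIF^*(T)\le\sqrt{1+\kappa^2}$ if and only if $\phi$ is $\kappa$-Lipschitz. The same holds for equivariant maps on $(\mathcal P_2,W_2)$.
\end{lem}
\begin{proof}
For centered $\bw,\bw'$ and $v\in\R^d$, we have $\|\bw+v-\bw'\|^2=|v|^2+\|\bw-\bw'\|^2$. Sufficiency follows from the Cauchy--Schwarz inequality. For necessity, take $v$ in the direction of $\phi(\bw')-\phi(\bw)$. Then
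\[
|\phi(\bw)-\phi(\bw')|\le\inf_{s\ge0}\Big\{\sqrt{1+\kappa^2}\sqrt{s^2+\|\bw-\bw'\|^2}-s\Big\}=\kappa\|\bw-\bw'\|.
\]
The distance $W_2$ splits in the same way into a mean part and a centered part.
\end{proof}

The next lemma turns any convex function into a $\kappa$-Lipschitz correction. Its accuracy can then be checked one dataset at a time.

\begin{lem}\label{lem:ext}
Let $\kappa>0$, and let $\Phi(\bu,v)$ be a closed proper convex function of a centered dataset $\bu$ and a vector $v\in\R^d$. For centered $\bw$, let $\phi(\bw)$ be the $v$-component of the minimizer of
\begin{equation}\label{eq:J}
J(\bu,v)=\Phi(\bu,v)+\kappa^2\|\bu-2\bw\|^2+|v|^2 .
\end{equation}
Then $\phi$ is $\kappa$-Lipschitz. Moreover, $|\phi(\bw)-o|\le\beta$ whenever $o\in\R^d$ and $\beta\ge0$ satisfy
\begin{align}
\Phi(\bw,o)&\le\kappa^2\|\bw\|^2-|o|^2+\beta^2,\label{eq:i}\\
\Phi(\bu,v)&\ge2\kappa^2\langle\bu,\bw\rangle-2v\cdot o-\kappa^2\|\bw\|^2+|o|^2-\beta^2\quad\text{for all }(\bu,v).\label{eq:ii}
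\end{align}
\end{lem}
\begin{proof}
By rescaling the first variable, we may take $\kappa=1$. Let $(\bu,v)$ and $(\bu',v')$ be the minimizers for $\bw$ and $\bw'$. Monotonicity of $\partial\Phi$ gives
\[
\|\bu-\bu'\|^2+|v-v'|^2\le2\langle\bu-\bu',\bw-\bw'\rangle ,
\]
so $|v-v'|\le\|\bw-\bw'\|$.

Now put $q=\|\bu-\bw\|^2+|v-o|^2$. Condition~\eqref{eq:ii} gives $J(\bu,v)\ge2\|\bw\|^2-\beta^2+q$, and condition~\eqref{eq:i} gives $J(\bw,o)\le2\|\bw\|^2+\beta^2$. Strong convexity gives $J(\bw,o)\ge J(\bu,v)+q$. Hence $q\le\beta^2$.
\end{proof}

\subsection{Lifting a Scalar Estimator}

\begin{thm}\label{thm:lift}
Let $S:\R^N\to\R$ be equivariant with $\AIF^*(S)^2\le1+\kappa_S^2$, where $\kappa_S>0$. For every $d$ and $\delta>0$, there is an equivariant estimator $T$ in dimension $d$ with $\AIF^*(T)^2\le1+(1+\delta)\kappa_S^2$ such that
\[
|T(\bx)-\theta|\le\sqrt{2+2/\delta}\ \max_{|v|=1}\big|S\big(v\cdot(\bx-\theta)\big)\big|\qquad\text{for all }\bx\text{ and }\theta .
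\]
\end{thm}
\begin{proof}
For centered $\bw$ and $o\in\R^d$, let $e=\max_{|v|=1}|S(v\cdot(\bw+o))|$ and $\beta^2=(2+2/\delta)e^2$. Equivariance gives $v\cdot o=S(v\cdot(\bw+o))-S(v\cdot\bw)$. By Lemma~\ref{lem:pyth}, any two such pairs satisfy $|o-o'|\le\kappa_S\|\bw-\bw'\|+e+e'$. With $\kappa^2=(1+\delta)\kappa_S^2$, it follows that
\begin{equation}\label{eq:pair}
|o-o'|^2\le\kappa^2\|\bw-\bw'\|^2+\beta^2+\beta'^2 .
\end{equation}
Let $\Phi$ be the supremum of the right side of~\eqref{eq:ii} over all pairs $(\bw,o)$. Then~\eqref{eq:ii} holds by definition, and~\eqref{eq:i} is a rearrangement of~\eqref{eq:pair}. Apply Lemmas~\ref{lem:pyth} and~\ref{lem:ext} with $\bw=\bx-\bar x$ and $o=\bar x-\theta$.
\end{proof}

\subsection{A Polynomial-Time Estimator}

The function $\Phi$ just used involves a search over all datasets. However, the Lipschitz bound in Lemma~\ref{lem:ext} holds for every convex $\Phi$. We may therefore use a tractable relaxation at no cost in AIF.

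Fix $1\le k<N/2$ and $\epsilon=k/N$. Let $\by$ range over centered datasets. Let $\bb$ range over the vectors in $\{0,1\}^N$ with exactly $k$ ones, which mark candidate outliers. Define
\[
O=\frac1{N-k}\sum_n b_ny_n,\qquad R_n=(1-b_n)(y_n+O),\qquad \Gamma=(R_n\cdot R_{n'})_{n,n'\le N}.
\]
Thus $-O$ is the mean of the unmarked points, and the $R_n$ are their residuals.

For $\ell\ge2$, let $\mathcal F_\ell$ be the space of functions of $(\by,\bb)$ that are affine in $\by$, with coefficients that are polynomials of degree at most $\ell$ in $\bb$. A \emph{pseudo-expectation} is a linear functional $\pE$ on the span of $\{fg:f,g\in\mathcal F_\ell\}$ such that $\pE1=1$ and $\pE f^2\ge0$ for all $f\in\mathcal F_\ell$. Pseudo-expectations $\pE'$ in $\bb$ alone are defined in the same way. For a symmetric $N\times N$ matrix $M$, put
\[
\Psi(M)=N^{-2}\max_{\pE'}\pE'[\bb^{\top}M\bb].
\]

For a set $G$ of $N-k$ indices, let $\mu_G$ be the mean of $(x_n)_{n\in G}$ and let $r_n=(x_n-\mu_G)1\{n\in G\}$. Define
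\[
\gamma_\ell(\bx,G)^2=\max_{\pE'}\pE'|\avg b_nr_n|^2 .
\]
This is the bound on the resilience~\cite{SCV} of these points that the relaxation can certify. The matrix $\pE'[\bb\bb^\top]$ is positive semidefinite with trace $k$, so
\begin{equation}\label{eq:spec}
\gamma_\ell(\bx,G)^2\le\epsilon\,\lambda_{\max}(\avg r_nr_n^\top).
\end{equation}

For rational $\delta\in(0,1]$, set
\[
\kappa^2=(1+\delta)\frac{2\epsilon}{1-2\epsilon},\qquad C_0=\frac{8}{\delta(1-2\epsilon)^2}.
\]
Given $\bx$, let $\bw=\bx-\bar x$ and solve the convex program
\begin{equation}\label{eq:sdp}
\min_{\pE}\quad\kappa^2\pE\|\by\|^2-\pE|O|^2+C_0\Psi(\pE\Gamma)+\kappa^2\|\pE\by-2\bw\|^2+|\pE O|^2 .
\end{equation}
The estimate is $T(\bx)=\bar x-\pE O$. It needs no information on the scale of the data.

\begin{thm}\label{thm:poly}
The estimator $T$ is well defined and equivariant, and it has the following properties.
\begin{itemize}
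\item $\AIF^*(T)\le\sqrt{(1+2\delta\epsilon)/(1-2\epsilon)}$.
\item For every dataset $\bx$ and every set $G$ of $N-k$ indices,
\begin{equation}\label{eq:polyerr}
|T(\bx)-\mu_G|\le\frac{\sqrt{8/\delta}}{1-2\epsilon}\,\gamma_\ell(\bx,G).
\end{equation}
\item $T(\bx)$ can be computed to $s$ bits in time polynomial in $N^\ell$, $s$ and the bit length of $(\bx,\delta)$.
\end{itemize}
\end{thm}
\begin{proof}
See Appendix~\ref{app:poly}.
\end{proof}

The AIF bound is optimal as $\delta\downarrow0$. To see this, compare two datasets with values in $\{0,v\}$, one with $k$ copies of $v$ and the other with $N-k$ copies. They can be arranged at distance $\sqrt{1-2\epsilon}\,|v|$. Letting $|v|\to\infty$ shows that any estimator with bounded error under $k$ outliers has $\AIF^*\ge(1-2\epsilon)^{-1/2}$.

\begin{exmpl}
Suppose that the clean points have empirical covariance at most $\sigma^2I$. An adversary replaces $k$ of them and then perturbs the whole dataset with budget $\eta$. Let $G$ index the points that were not replaced. Then $\mu_G$ is within $\sigma\sqrt{\epsilon/(1-\epsilon)}$ of the clean empirical mean. By~\eqref{eq:spec} and Theorem~\ref{thm:poly} with $\ell=2$, the estimate is within
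\[
\frac{5\sigma\sqrt\epsilon}{(1-2\epsilon)\sqrt\delta}+\eta\sqrt{\frac{1+2\delta\epsilon}{1-2\epsilon}}
\]
of that mean. The order $\sigma\sqrt\epsilon$ cannot be improved, even with no constraint on AIF or running time~\cite{DK}.
\end{exmpl}

\begin{exmpl}\label{ex:mom}
Let $m$ be a power of two, and suppose that $\sigma^m|v|^m-\avg(r_n\cdot v)^m$ is a sum of squares in $v$. For the inliers of a Gaussian sample of size $(md)^{O(m)}$, this holds with high probability with $\sigma=O(\sqrt m)$~\cite{KSS,HL}. Put $V=\avg b_nr_n$. At level $\ell=O(m)$, the sum-of-squares H\"older inequality used in those papers gives $\pE'|V|^{2m}\le\epsilon^{m-1}\sigma^m\pE'|V|^m$. Repeated use of the Cauchy--Schwarz inequality then gives $\gamma_\ell\le\sigma\epsilon^{1-1/m}$. The error improves accordingly, and the AIF bound is unchanged.
\end{exmpl}

\section{Population Case}\label{sec:pop}

\subsection{General Noise}

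Lifting loses a constant factor in the error. For Gaussian noise, a constant factor in the bias amounts to a power of $L-1$. A different construction is needed to locate the tradeoff itself.

For $0<\alpha<1$, define the set of tail means
\[
D_\alpha=\Big\{\tfrac1\alpha\E[\chi(Z)Z]\ :\ 0\le\chi\le1,\ \E\chi(Z)\le\alpha\Big\},
\]
and let $\rho(\alpha)$ be the radius of the smallest ball that contains it. The set $D_\alpha$ is convex and shrinks as $\alpha$ grows. It is a slight variant of the zonoid region of Koshevoy and Mosler~\cite{KM}. If $P$ is symmetric and $\alpha\le1/2$, then $\rho(\alpha)$ is the largest mean of a projection $v\cdot Z$, $|v|=1$, over its upper tail of probability $\alpha$.

\begin{thm}\label{thm:pop}
Let $P$ be any law on $\R^d$ with mean zero and finite second moment. If $a<\epsilon$, then $B(P,\epsilon,a)=\infty$. If $\epsilon<a<1/2$, then
\[
B(P,\epsilon,a)\le\frac{\epsilon}{1-2a}\ \rho\Big(\frac{a-\epsilon}{1-\epsilon}\Big).
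\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:pop}.
\end{proof}

The difficulty is that each distribution must be compared with many others, in a different direction each time, and it cannot be trimmed in all of these directions at once. By duality, it suffices to handle one weighted graph of comparisons. On that graph, a sandpile selects for every distribution a single set of mass at most $a$ to discard. Conservation of mass in the sandpile then bounds the bias. The dimension never enters.

\subsection{Tradeoff Between AIF and Bias}

\begin{thm}\label{thm:conv}
If $P$ has Poincar\'e constant $\sigma^2$, then for all $\epsilon,a\in(0,1/2)$ and $\alpha\in(0,1)$,
\[
B(P,\epsilon,a)\ge\epsilon\Big(\rho(\alpha)-\frac{2\sigma\kappa}{\sqrt\alpha}\Big),\qquad\text{where }\kappa^2=\frac{2a}{1-2a}.
\]
\end{thm}
\begin{proof}
Let $T$ be admissible in~\eqref{eq:B}, with bias $\beta<\infty$. For each $Q\in\mathcal P_2$, let $Q_\theta$ be its translate by $\theta$. The function $\theta\mapsto T(Q_\theta)-\theta$ is bounded by $\beta+LW_2(Q,P)$. Averaging it with a translation invariant mean on $\R^d$ gives an equivariant map with the same Lipschitz and bias bounds. So we may assume that $T$ is equivariant. By Lemma~\ref{lem:pyth}, the map $\phi(Q)=\int x\,dQ-T(Q)$ is then $\kappa$-Lipschitz.

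Take $p=\E[\chi Z]/\alpha\in D_\alpha$, and let $Q$ have density $1+\epsilon(\chi-\E\chi)/\alpha$ with respect to $P$. This density is at least $1-\epsilon$, so $|T(Q)|\le\beta$. The mean of $Q$ is $\epsilon p$, and $W_2(P,Q)\le2\sigma\epsilon/\sqrt\alpha$ by~\eqref{eq:peyre}. Hence
\[
|\epsilon p-\phi(P)|\le\beta+2\sigma\kappa\epsilon/\sqrt\alpha .
\]
The center $\phi(P)$ does not depend on $p$, which proves the claim.
\end{proof}

Together, the two theorems characterize the tradeoff.

\begin{cor}\label{cor:law}
If $P$ has Poincar\'e constant $\sigma^2$ and $0<2\epsilon\le a\le1/4$, then in every dimension
\[
\Big|\frac{B(P,\epsilon,a)}{\epsilon}-\rho(a)\Big|\le4\sigma .
\]
\end{cor}
\begin{proof}
Since $\kappa^2\le4a$, Theorem~\ref{thm:conv} with $\alpha=a$ gives the lower bound.

For the upper bound, Theorem~\ref{thm:pop} gives $B/\epsilon\le(1+4a)\rho(a/2)$. The Cauchy--Schwarz inequality gives $\rho(\alpha)\le\sigma/\sqrt\alpha$, so $4a\rho(a/2)\le\sqrt8\,\sigma$. It remains to compare $\rho(a/2)$ with $\rho(a)$.

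Fix a unit vector $v$. Let $s$ be the least nonnegative number with $\Pr(v\cdot Z>s)\le a$, and let $f=(v\cdot Z-s)_+$. The support function of $D_a$ at $v$ equals $s+\E f/a$, and that of $D_{a/2}$ is at most $s+2\E f/a$. We have $(\E f)^2\le a\E f^2$ and $\mathrm{Var}f\le\sigma^2a$. Therefore $\E f/a\le\sigma/\sqrt{1-a}\le2\sigma/\sqrt3$. It follows that $\rho(a/2)\le\rho(a)+2\sigma/\sqrt3$. Finally, $\sqrt8+2/\sqrt3<4$.
\end{proof}

\subsection{Gaussian Noise at a Finite Sample Size}

We now let the adversary replace $k$ points after seeing a sample $\bx$ from $\mathcal N(\theta,I_d)$. Define
\[
R_k(T)=\sup_\theta\ \E\sup_{\bx'}|T(\bx')-\theta| ,
\]
where $\bx'$ ranges over the datasets that differ from $\bx$ in at most $k$ positions.

\begin{thm}\label{thm:gauss}
Let $1\le k<N/2$, $\epsilon=k/N$ and $\delta\in(0,1]$. Let $R^*$ be the infimum of $R_k(T)$ over all $T$ with $\AIF^*(T)^2\le1+\kappa^2$. If $\kappa^2<2\epsilon/(1-2\epsilon)$, then $R^*=\infty$. If $(1+\delta)\,2\epsilon/(1-2\epsilon)\le\kappa^2\le3$, then
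\[
c\Big(\sqrt{\frac dN}+\epsilon\sqrt{\log(e+\kappa^{-2})}\Big)\le R^*\le\frac{C}{\sqrt\delta}\Big(\sqrt{\frac dN}+\epsilon\sqrt{\log(e+\kappa^{-2})}\Big).
\]
\end{thm}
\begin{proof}
See Appendix~\ref{app:gauss}.
\end{proof}

Thus adversarial robustness costs nothing in the order of the sampling error. Its whole cost falls on the outlier term.

\section{Extension: The Computational Tradeoff}\label{sec:comp}

When $\AIF^*=1+O(\epsilon)$, the best outlier error for Gaussian data has order $\epsilon\sqrt{\log(1/\epsilon)}$. Example~\ref{ex:mom} reaches only $\epsilon^{1-1/m}$, with a running time whose exponent grows with $m$. Without a constraint on AIF, the error $\epsilon\sqrt{\log(1/\epsilon)}$ is attainable in polynomial time~\cite{DK}. We now give evidence that the constraint itself creates the gap.

For a law $A$ on $\R$ and a unit vector $v$, let $P_{A,v}$ have marginal $A$ along $v$ and an independent standard Gaussian component on $v^\perp$. Suppose that $A$ shares its first $m$ moments with $\mathcal N(0,1)$ and has finite $\chi^2$-divergence from it. For fixed $A$ and growing $d$, a statistical query algorithm that tells $\mathcal N(0,I_d)$ from $P_{A,v}$ with unknown $v$ needs either $2^{d^{\Omega(1)}}$ queries or a query of tolerance $d^{-\Omega(m)}$~\cite{DKS,DK}.

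\begin{thm}\label{thm:hard}
For every integer $m\ge2$ there is $c_m\in(0,1)$ with the following property. Let $\epsilon=k/N\in(0,1/2)$, let $\sqrt\epsilon\le\kappa\le c_m^{m-1}$, and put $r=c_m\epsilon\kappa^{-1/(m-1)}/8$. There is a law $A$ as above, depending only on $(m,\epsilon,\kappa)$, such that the following holds. If $T$ is equivariant, $\AIF^*(T)^2\le1+\kappa^2$, and both $R_k(T)$ and $\sqrt{d/N}$ are at most $r/40$, then the test $|T(\bx)-\bar x|>r$ tells $\mathcal N(0,I_d)$ from every $P_{A,v}$ with both error probabilities below $0.1$.
\end{thm}
\begin{proof}
See Appendix~\ref{app:hard}.
\end{proof}

Theorem~\ref{thm:hard} is a reduction, not an unconditional bound on running time. If the testing problem is as hard as the statistical query bound suggests, then efficient equivariant estimators pay a power of $1/\kappa$, whereas unrestricted ones pay $\sqrt{\log(1/\kappa)}$. At $\kappa^2\asymp\epsilon$, the barrier is $\epsilon^{1-1/(2m-2)}$, which has the same form as the bound in Example~\ref{ex:mom}.

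\section{Examples}\label{sec:ex}

\begin{exmpl}
Let $P=\mathcal N(0,I_d)$, so that $\sigma=1$. As $\alpha\to0$, we have $\rho(\alpha)=\sqrt{2\log(1/\alpha)}+o(1)$. Apply Theorem~\ref{thm:pop}, and Theorem~\ref{thm:conv} with $\alpha=a\log(1/a)$. This gives
\begin{equation}\label{eq:gausslaw}
B(P,\epsilon,a)=\epsilon\big(\sqrt{2\log(1/a)}+o(1)\big)\qquad\text{as }a\to0,
\end{equation}
uniformly in $d$ and in $\epsilon\le a/2$.

For comparison, let $\varphi$ be the standard normal density. The optimal scalar $M$-estimator of~\cite{LB} has $\psi'(x)\propto(1-\varphi(s)/\varphi(x))_+$ for some $s>0$. As $s\to\infty$, its gross-error sensitivity is $s+o(1)$, and its population AIF satisfies $\AIF^2-1\sim4\varphi(s)/s$. Eliminating $s$ gives the same curve as~\eqref{eq:gausslaw}. To this accuracy, nothing is lost in passing to arbitrary dimension, to non-vanishing corruptions, and to an AIF bound that holds on every dataset.
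\end{exmpl}

\begin{exmpl}
Let $Z$ have independent coordinates with density $e^{-|z|}/2$, so that $\sigma=2$. For a unit vector $v$ and $0<\lambda<1$,
\[
\E e^{\lambda v\cdot Z}=\prod_i(1-\lambda^2v_i^2)^{-1}\le(1-\lambda^2)^{-1}.
\]
By Jensen's inequality, $\lambda\rho(\alpha)\le\log(1/\alpha)-\log(1-\lambda^2)$. A coordinate direction gives $\rho(\alpha)\ge\log(1/\alpha)$ for $\alpha\le1/2$. Corollary~\ref{cor:law} therefore yields
\[
B(P,\epsilon,a)=(1+o(1))\,\epsilon\log(1/a)\qquad\text{as }a\to0,
\]
again uniformly in $d$ and in $\epsilon\le a/2$.
\end{exmpl}

\section{Conclusion}\label{sec:con}

The tradeoff found in~\cite{LB} holds for all location estimators and in every dimension. Tolerating a fraction $\epsilon$ of outliers requires an AIF of at least $(1-2\epsilon)^{-1/2}$. A polynomial-time estimator with dimension-free error comes arbitrarily close to this value. Under a Poincar\'e inequality, the bias available at a larger AIF is determined by the tail means of the noise.

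Several questions remain open. We have not determined the bias at $a=\epsilon$, or its exact value for a fixed $a$. The estimator of Theorem~\ref{thm:pop} is not constructive, and at finite $N$ we identify the rate but not the leading constant. Budgets with $p<2$ are not covered.

\appendices

\section{Proof of Theorem~\ref{thm:poly}}\label{app:poly}

\emph{Existence and AIF.} The coordinates of $O$, $b_nO$ and $R_n$ belong to $\mathcal F_2$. In particular, $\pE\Gamma$ is positive semidefinite, so $\Psi(\pE\Gamma)\ge0$. The identity
\[
\avg\Big|y_n-\frac{b_n-\epsilon}{\epsilon}\,O\Big|^2=\|\by\|^2-\frac{1-\epsilon}{\epsilon}|O|^2
\]
gives $\pE|O|^2\le\frac12\kappa^2\pE\|\by\|^2$. Hence the sum of the first three terms in~\eqref{eq:sdp} is at least $\frac12\kappa^2\pE\|\by\|^2$.

Every monomial $g$ in $\bb$ satisfies $g^2=g$. If $g$ has degree at most $\ell$ and $f$ is $1$ or a coordinate of $\by$, then $f^2=(gf)^2+((1-g)f)^2$, so $\pE(gf)^2\le\pE f^2$. By the Cauchy--Schwarz inequality, a bound on $\pE\|\by\|^2$ therefore bounds all moments of $\pE$.

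The sum of the first three terms is thus a convex function of $\pE$ with compact sublevel sets. Let $\Phi(\bu,v)$ be its minimum subject to $\pE\by=\bu$ and $\pE O=v$. Then $\Phi$ is closed, proper and convex, and~\eqref{eq:sdp} is the minimization of~\eqref{eq:J}. By Lemmas~\ref{lem:pyth} and~\ref{lem:ext}, $T$ is well defined and
\[
\AIF^*(T)^2\le1+\kappa^2=\frac{1+2\delta\epsilon}{1-2\epsilon}.
\]

\emph{Error.} Let $\bb^*$ be the indicator of the complement of $G$. Put $o=\bar x-\mu_G$, $\gamma=\gamma_\ell(\bx,G)$ and $\beta^2=C_0\gamma^2$. At the point $(\by,\bb)=(\bw,\bb^*)$, we have $O=o$ and $R_n=r_n$. Evaluation at this point is a pseudo-expectation, which proves~\eqref{eq:i}.

To prove~\eqref{eq:ii}, let $m_0=1-2\epsilon$ and define the following functions of $(\by,\bb)$:
\[
e=O-o,\qquad c_n=(1-b_n)(1-b_n^*),\qquad V=\avg c_n(R_n-r_n).
\]
Note that $\avg c_n=m_0+\avg b_nb_n^*$. Since $\sum R_n=\sum r_n=0$, we have
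\[
V=\avg b_nr_n-\avg b_n^*R_n .
\]
Hence every pseudo-expectation satisfies
\begin{equation}\label{eq:V}
\pE|V|^2\le2\gamma^2+2\Psi(\pE\Gamma).
\end{equation}
We also have $V=\avg c_n(y_n-w_n+e)$, and $\by-\bw$ is centered. Expanding the squares gives
\[
\avg\big|2\epsilon(y_n-w_n)+(c_n-m_0)e\big|^2+\avg|b_nb_n^*e|^2
=2\epsilon\big(2\epsilon\|\by-\bw\|^2+2e\cdot V-m_0|e|^2\big).
\]
The left side is a sum of squares of elements of $\mathcal F_2$. Therefore
\[
\pE|e|^2\le\frac{2\epsilon}{m_0}\pE\|\by-\bw\|^2+\frac2{m_0}\pE[e\cdot V]
\le\frac{2\epsilon}{m_0}\pE\|\by-\bw\|^2+\frac{\delta}{1+\delta}\pE|e|^2+\frac{1+\delta}{\delta m_0^2}\pE|V|^2 .
\]
Rearranging, and using~\eqref{eq:V} and $\delta\le1$, we obtain
\[
\pE|O-o|^2\le\kappa^2\pE\|\by-\bw\|^2+C_0\Psi(\pE\Gamma)+\beta^2 .
\]
After the two squares are expanded, this is~\eqref{eq:ii}. Lemma~\ref{lem:ext} now gives~\eqref{eq:polyerr}.

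\emph{Running time.} The space $\mathcal F_\ell$ has dimension at most $dN^{O(\ell)}$. Let $\bb$ be uniform, and let $\by$ be an independent standard Gaussian vector on the space of centered datasets. The moments of this law are explicit rational numbers. Exact linear algebra on its Gram matrices gives bases of $\mathcal F_\ell$ and of the span of products. Its moment matrix on $\mathcal F_\ell$ is positive definite, so it is a strictly feasible point of polynomial bit length. The coercivity shown above confines the minimizers to a ball whose radius has polynomial bit length.

The same observations apply to the program that defines $\Psi$. The ellipsoid method~\cite{GLS} therefore evaluates $\Psi$, and solves~\eqref{eq:sdp}, to any prescribed number of bits in polynomial time. By strong convexity of~\eqref{eq:J}, an error $\zeta$ in the objective gives an error of at most $\sqrt\zeta$ in $\pE O$.

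\section{Proof of Theorem~\ref{thm:pop}}\label{app:pop}

The laws $(1-\epsilon)P_0+\epsilon P_\theta$ and $\epsilon P_0+(1-\epsilon)P_\theta$ are within $\sqrt{1-2\epsilon}\,|\theta|$ of each other in $W_2$. An $L$-Lipschitz map with bias $\beta$ must therefore satisfy $|\theta|-2\beta\le L\sqrt{1-2\epsilon}\,|\theta|$ for all $\theta$. This proves the first claim.

For the second claim, set
\[
\alpha=\frac{a-\epsilon}{1-\epsilon},\qquad\beta=\frac{\epsilon\rho(\alpha)}{1-2a}.
\]

\subsection{Reduction to a Graph}

Consider finitely many laws $Q_i=(1-\epsilon)P_{\theta_i}+\epsilon H_i$, $1\le i\le M$, with $M\ge2$. Let $\omega_{ij}=\omega_{ji}>0$ for $i\ne j$, and $\omega_{ii}=0$. Write
\[
\mathcal E(t)=\sum_{i<j}\omega_{ij}|t_i-t_j|^2,\qquad(\mathcal Lt)_i=\sum_j\omega_{ij}(t_i-t_j).
\]
We will prove that
\begin{equation}\label{eq:graph}
(1-2a)\min_{|t_i-\theta_i|\le\beta}\mathcal E(t)\le\sum_{i<j}\omega_{ij}W_2(Q_i,Q_j)^2 .
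\end{equation}

We first check that~\eqref{eq:graph} suffices. By continuity it holds for nonnegative weights too. The minimax theorem then gives points with $|t_i-\theta_i|\le\beta$ and $|t_i-t_j|\le LW_2(Q_i,Q_j)$ for all $i,j$. By Tychonoff's theorem, such points can be chosen simultaneously for all pairs $(Q,\theta)$ in~\eqref{eq:B}. Pairs with the same $Q$ receive the same point. This defines an $L$-Lipschitz map $T$ with bias at most $\beta$ on the contaminated laws.

We extend $T$ to $\mathcal P_2$ by a standard argument (compare~\cite{LS}). Take a new law $Q$ and finitely many laws $Q_i$ in the current domain. Glue optimal couplings to obtain random vectors $Y\sim Q$ and $Y_i\sim Q_i$ with $\|Y-Y_i\|_{L^2}=W_2(Q,Q_i)$. Since $\|Y_i-Y_j\|_{L^2}\ge W_2(Q_i,Q_j)$, Kirszbraun's theorem gives a point within $LW_2(Q,Q_i)$ of every $T(Q_i)$. Compactness of balls gives a value for $T(Q)$ that is compatible with the whole domain. Zorn's lemma completes the extension.

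From now on, let $t$ attain the minimum in~\eqref{eq:graph}, and put $F=\mathcal Lt$. Symmetry of the weights and first-order optimality give
\begin{equation}\label{eq:kkt}
\sum_iF_i=0,\qquad F_i\cdot(\theta_i-t_i)=\beta|F_i| .
\end{equation}

\subsection{A Balanced Sandpile}

For $\mu\in\R^M$ with $\sum_i\mu_i\ge0$, consider the polyhedron $\{u\ge0:\mu+\mathcal Lu\ge0\}$. It is nonempty because the graph is connected. It is closed under coordinatewise minima because the off-diagonal entries of $\mathcal L$ are negative. Hence it has a least element $u(\mu)$.

Each coordinate of $u(\mu)$ is the value of a linear program. It is thus continuous, positively homogeneous and nonincreasing in $\mu$. If $u_i(\mu)>0$, then $(\mu+\mathcal Lu(\mu))_i=0$, since otherwise $u_i$ could be lowered.

For $\Lambda\in[0,\infty)^M$ and $z\in\R^d$, take $\mu_i=\Lambda_i+F_i\cdot z$ and define
\[
\xi_i(z)=-F_i\cdot z+\sum_j\omega_{ij}u_j(\mu).
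\]
The preceding property gives $(\mu+\mathcal Lu(\mu))_i=(\Lambda_i-\xi_i(z))_+$. Summing over $i$ yields the conservation law
\begin{equation}\label{eq:cons}
\sum_i(\Lambda_i-\xi_i(z))_+=\sum_i\Lambda_i\qquad\text{for every }z .
\end{equation}

We now choose $\Lambda$. The function $\xi_i(z)$ is continuous in $(\Lambda,z)$. By monotonicity of $u$, we have $|\xi_i(z)|\le K|z|$ for a constant $K$ that does not depend on $\Lambda$. Map $\Lambda$ to the product over $i$ of the intervals
\[
\operatorname*{arg\,min}_{s\ge0}\ \big\{\alpha s+\E(\xi_i(Z)-s)_+\big\}\subset[0,K\E|Z|/\alpha].
\]
This correspondence has a closed graph and nonempty convex values. By Kakutani's theorem it has a fixed point, which we take as $\Lambda$. Then
\begin{equation}\label{eq:bal}
\Pr(\xi_i(Z)>\Lambda_i)\le\alpha\qquad\text{for every }i,
\end{equation}
and $\Pr(\xi_i(Z)\ge\Lambda_i)\ge\alpha$ whenever $\Lambda_i>0$.

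We can therefore choose functions $\chi_i$ with $1\{\xi_i>\Lambda_i\}\le\chi_i\le1\{\xi_i\ge\Lambda_i\}$, $\E\chi_i\le\alpha$ and $\Lambda_i\E\chi_i=\alpha\Lambda_i$. Since $\xi_i(z)\ge-F_i\cdot z$,
\[
\min(\xi_i,\Lambda_i)=\chi_i\Lambda_i+(1-\chi_i)\xi_i\ge\chi_i\Lambda_i-(1-\chi_i)F_i\cdot z .
\]
By~\eqref{eq:cons}, the left sides sum to zero. Taking expectations and dividing by $\alpha$ gives
\[
\sum_i\Lambda_i\le-\sum_iF_i\cdot p_i,\qquad\text{where }p_i=\E[\chi_iZ]/\alpha\in D_\alpha .
\]
Since $\sum_iF_i=0$, we may subtract the circumcenter of $D_\alpha$ from every $p_i$. Hence
\begin{equation}\label{eq:budget}
\sum_i\Lambda_i\le\rho(\alpha)\sum_i|F_i| .
\end{equation}

\subsection{Discarding the Marked Points}

Consider the space of states $(i,y,\iota)$, where $y\in\R^d$ and the label $\iota$ is either ``in'' or ``out''. Give block $i$ the probability measure
\[
\nu_i=(1-\epsilon)P_{\theta_i}\otimes\delta_{\rm in}+\epsilon H_i\otimes\delta_{\rm out}.
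\]
Integrals without a stated measure are taken against $\nu=\sum_i\nu_i$. Let $Y$ denote the $y$-coordinate. We regard $t,\theta,F,\Lambda,\mu$ and $u$ as functions that are constant on each block.

For $i<j$, choose a coupling $\pi_{ij}$ of $\nu_i$ and $\nu_j$ that couples $Q_i$ and $Q_j$ optimally, and let $\pi_{ji}$ be its transpose. Let $K_{ij}$ be a Markov kernel from block $i$ to block $j$ that disintegrates $\pi_{ij}$. On block $i$, define
\[
\mathcal Af=\sum_j\omega_{ij}K_{ij}f,\qquad\mathcal Lf=\Big(\sum_j\omega_{ij}\Big)f-\mathcal Af .
\]
The operator $\mathcal L$ is bounded and self-adjoint on $L^2(\nu)$, with
\[
\mathcal E(f):=\int f\cdot\mathcal Lf=\sum_{i<j}\omega_{ij}\int|f(s)-f(s')|^2\,d\pi_{ij}(s,s').
\]
These definitions agree with the earlier ones on block-constant functions. The right side of~\eqref{eq:graph} is $\mathcal E(Y)$.

Let $U$ be the set of states that are labeled ``out'' or satisfy $\xi_i(y-\theta_i)>\Lambda_i$. By~\eqref{eq:bal},
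\begin{equation}\label{eq:U}
\nu_i(U)\le\epsilon+(1-\epsilon)\alpha=a .
\end{equation}

Fix $\tau>0$. The operator $(\tau+\sum_j\omega_{ij})^{-1}\mathcal A$ is positive and is a strict contraction in the supremum norm. This has two consequences. First, a minimum principle holds: if $g$ is bounded, $g\ge0$ off $U$, and $(\mathcal L+\tau)g\ge0$ on $U$, then $g\ge0$ everywhere. Second, for bounded $f$ there is a unique bounded function $\mathcal Gf$ that vanishes off $U$ and satisfies $(\mathcal L+\tau)\mathcal Gf=f$ on $U$.

Put $\Pi f=(f+\mathcal A\mathcal Gf)1_{U^c}$. Both $\mathcal G$ and $\Pi$ are positive linear operators, and
\begin{equation}\label{eq:split}
f-\mathcal L\mathcal Gf=\Pi f+\tau\mathcal Gf .
\end{equation}
Integrating~\eqref{eq:split} shows that $\int\Pi f\le\int f$ when $f\ge0$. We claim that
\begin{equation}\label{eq:claim}
\int\Pi F\cdot(Y-t)\ge0 .
\end{equation}

To prove the claim, fix $z$ and let $\mu=\Lambda+F\cdot z$ and $u=u(\mu)$. The function $g=\mathcal G\mu+u$ is nonnegative off $U$. On $U$, it satisfies $(\mathcal L+\tau)g=\mu+\mathcal Lu+\tau u\ge0$. By the minimum principle, $\mathcal G\mu\ge-u$. Hence, at every state of block $i$ outside $U$,
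\[
\Pi\Lambda+\Pi F\cdot z=\Pi\mu\ge\mu-\mathcal Au=\Lambda_i-\xi_i(z).
\]
This holds for all $z$, so at each state we may take $z=y-\theta_i$. Integrating over $U^c$, and using~\eqref{eq:cons} and~\eqref{eq:budget}, we get
\begin{equation}\label{eq:noise}
\int\Pi F\cdot(Y-\theta)\ge(1-\epsilon)\sum_i\E(\Lambda_i-\xi_i(Z))_+-\sum_i\Lambda_i\ge-\epsilon\rho(\alpha)\sum_i|F_i| .
\end{equation}

Next, $\Pi F=F1_{U^c}+\Pi(F1_U)$, and $\int|\Pi(F1_U)|\le\int_U|F|$. By~\eqref{eq:kkt}, \eqref{eq:U} and $|\theta-t|\le\beta$,
\begin{equation}\label{eq:shift}
\int\Pi F\cdot(\theta-t)\ge\beta\int_{U^c}|F|-\beta\int_U|F|\ge\beta(1-2a)\sum_i|F_i| .
\end{equation}
Adding~\eqref{eq:noise} and~\eqref{eq:shift} proves~\eqref{eq:claim}, by the choice of $\beta$.

Finally, let $\tilde t=t-\mathcal GF$, which equals $t$ off $U$. Under each $\pi_{ij}$, both states lie outside $U$ with probability at least $1-2a$. Thus $\mathcal E(\tilde t)\ge(1-2a)\mathcal E(t)$. By~\eqref{eq:split}, $\mathcal L\tilde t=\Pi F+\tau\mathcal GF$. Convexity of $\mathcal E$ and~\eqref{eq:claim} now give
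\begin{align*}
\mathcal E(Y)&\ge\mathcal E(\tilde t)+2\int\Pi F\cdot(Y-t)+2\tau\int\mathcal GF\cdot(Y-t+\mathcal GF)\\
&\ge(1-2a)\mathcal E(t)-\frac\tau2\int|Y-t|^2 .
\end{align*}
Letting $\tau\downarrow0$ proves~\eqref{eq:graph}.

\section{Proof of Theorem~\ref{thm:gauss}}\label{app:gauss}

Let $\bz$ be a standard Gaussian sample, let $e_1$ be the first coordinate vector, and put $L=\sqrt{1+\kappa^2}$.

\emph{Threshold.} Form one dataset by adding $se_1$ to the first $k$ points of $\bz$, and another by adding it to the first $N-k$ points. These are admissible corruptions for $\theta=0$ and $\theta=se_1$, respectively. Hence $s-2R_k(T)\le Ls\sqrt{1-2\epsilon}$ for all $s>0$. This proves the first claim.

\emph{Upper bound.} Let $j$ be the largest integer with $2j(1+\delta)\le\kappa^2(N-2j)$. Then $j\ge k$ and $N-2j\ge N/4$. Maximality gives $10(j+1)>\kappa^2N$, so $j/N\ge\kappa^2/20$. Apply Theorem~\ref{thm:lift} to the trimmed mean $S_j$. The resulting estimator has $\AIF^*\le L$. It remains to bound $\max_v|S_j(v\cdot\bx')|$ over corruptions $\bx'$ of $\bz$.

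Let $M_j=\max_{|I|=j}|\sum_{n\in I}z_n|$. Gaussian concentration gives
\[
\E M_j\le\sqrt{jd}+j\sqrt{2\log(eN/j)}.
\]
Fix a unit vector $v$, and let $\zeta_1\le\dots\le\zeta_N$ be the sorted values of $v\cdot\bz$. Replacing $k$ points shifts each order statistic by at most $k$ ranks. Therefore
\[
(N-2j)\big(S_j(v\cdot\bx')-S_j(v\cdot\bz)\big)\le\sum_{n=N-j+1}^{N-j+k}\zeta_n-\sum_{n=j+1}^{j+k}\zeta_n\le\frac{2k}{j}M_j .
\]
The last step compares the two sums with the averages of the top $j$ and bottom $j$ values. Replacing $v$ by $-v$ gives the bound in the other direction.

The process $v\mapsto S_j(v\cdot\bz)$ is odd and has sub-Gaussian increments with parameter $2|v-v'|/\sqrt N$. Indeed, for unit vectors $v,v'$, the vectors $(v+v')\cdot\bz$ and $(v-v')\cdot\bz$ are independent. Given the first, the increment is an odd function of the second, and it is $(N-2j)^{-1/2}$-Lipschitz in the Euclidean norm. Dudley's bound gives $\E\max_v|S_j(v\cdot\bz)|\le C\sqrt{d/N}$. Combining these estimates proves the upper bound.

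\emph{Lower bound.} Let $\AIF^*(T)\le L\le2$ and $R=R_k(T)$. The bound $R\ge c\sqrt{d/N}$ is classical. Samples with means $0$ and $\epsilon e_1$ can be coupled so that the expected number of differing points is at most $0.4k$. They then differ in at most $k$ points with probability at least $0.6$, so $R\ge0.3\epsilon$.

These two bounds suffice when $\kappa$ is at least a small constant. Since $\kappa^2\ge2/N$, they also suffice when $k<N^{1/3}$. So assume that $\kappa$ is small and $k\ge N^{1/3}$.

Let $P=\mathcal N(0,I_d)$. Let $H$ be $P$ conditioned on the first coordinate lying in its upper tail of probability $\kappa^2$. The law $Q=(1-\epsilon/2)P+(\epsilon/2)H$ has mean $oe_1$, where $o=\epsilon\rho(\kappa^2)/2$. By~\eqref{eq:peyre}, $W:=W_2(P,Q)\le\epsilon/\kappa$. Draw independent pairs $(z_n,y_n)$ from an optimal coupling of $P$ and $Q$, and put $s=o+W/\kappa$. Then
\[
\E\|\bz-(\by-se_1)\|^2=W^2-2so+s^2\le L^2W^2/\kappa^2 .
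\]

We can realize $\by$ by taking a clean sample $\by^0$ and resampling the first coordinate of each point with probability $\epsilon/2$. More than $k$ points are resampled with probability at most $e^{-k/6}$. Moreover, $\E\|\by-\by^0\|^2\le C\epsilon\log(e/\kappa^2)\le C$. On the exceptional event, we compare $T$ with its value on $\by^0-se_1$. This gives
\[
\E|T(\by-se_1)+se_1|\le R+Ce^{-k/12}\le R+C/\sqrt N .
\]
The Lipschitz bound now yields $s-2R-C/\sqrt N\le L^2W/\kappa$. Equivalently,
\[
2R+C/\sqrt N\ge o-\kappa W\ge\epsilon\big(\rho(\kappa^2)/2-1\big).
\]
For small $\kappa$, the right side is at least $c\epsilon\sqrt{\log(e+\kappa^{-2})}$. Since $R\ge c/\sqrt N$, the lower bound follows.

\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}

In this proof, $C_m$ denotes constants that depend only on $m$. Put $D=c_m\kappa^{-1/(m-1)}\ge1$, so that $r=\epsilon D/8$. Let
\[
Q=(1-\epsilon/2)\mathcal N(0,1)+(\epsilon/2)\mathcal N(D,1).
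\]
The first $m$ moments of $Q$ differ from those of $\mathcal N(0,1)$ by at most $C_m\epsilon D^m$.

We remove these differences by the device of~\cite{DKS}. There is a polynomial $p$ of degree at most $m$ such that $A=Q+p(x)1_{[-1,1]}(x)\,dx$ has total mass one and the required moments. It satisfies $\sup_{[-1,1]}|p|\le C_m\epsilon D^m$. Since $\epsilon D^m\le c_m^m\epsilon/\kappa^2\le c_m^m$, both densities are at least $0.1$ on $[-1,1]$ when $c_m$ is small. So $A$ is a probability law, and its $\chi^2$-divergence from $\mathcal N(0,1)$ is finite. Comparing quantile functions gives $W_2(A,Q)\le C_m\epsilon D^m$. For small $c_m$, it follows that
\[
\kappa W_2(A,Q)\le C_mc_m^{m-1}\epsilon D\le r/10 .
\]

Under $\mathcal N(0,I_d)$, we have $\E|T(\bx)-\bar x|\le r/20$. The test therefore errs with probability at most $1/20$.

Under $P_{A,v}$, couple $\bx$ with a sample $\by$ from $P_{Q,v}$ so that $\E\|\bx-\by\|^2=W_2(A,Q)^2$. The mean of $P_{Q,v}$ is $4rv$. By Lemma~\ref{lem:pyth},
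\[
|T(\bx)-\bar x|\ge4r-|\bar y-4rv|-|T(\by)|-\kappa\|\bx-\by\| .
\]
The inequalities $r\le\sqrt\epsilon/8$ and $\sqrt{d/N}\le r/40$ imply $k\ge10^5$. Hence
\[
\E|\bar y-4rv|\le\sqrt{d/N}+8r/\sqrt{2k}\le r/20 .
\]
Outside an event of probability $e^{-k/6}$, the sample $\by$ is a standard Gaussian sample with at most $k$ replacements. Restricted to the complement of that event, the three subtracted terms have total expectation at most $r/20+r/40+r/10<r/5$. By Markov's inequality, the test errs with probability at most $1/15+e^{-k/6}<0.1$.

\end{document}
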